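# On Switching Off the Broadcast in the Coevolutionary Model of Actions and Opinions: Undecidability for Known Activation Windows and an Exact Test for Unknown Ones

Claude

*Autonomous unpublished manuscript*

**Abstract—** We study when a broadcast that steers a network of coevolving actions and opinions to a new consensus can be withdrawn. A withdrawal is safe if the new consensus is still reached for every admissible activation sequence. Suppose that each agent is known to revise at least once in any $T$ consecutive steps. For every fixed $T\ge1$, we prove that on directed networks safety is undecidable and the least worst-case control effort is uncomputable. For synchronous updates, undecidability persists with identical agents on unweighted directed graphs, for all rational parameters at which a broadcast can change an action. If no value of $T$ is known, safety becomes decidable. We give an exact test, which runs in polynomial time when the parameters and the current state exclude acting against one's own opinion. Without this restriction the problem is coNP-hard. The test yields a feedback law that releases a targeted agent precisely when doing so is safe for all $T$.

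## I. Introduction

In the coevolutionary model of [1], [2], each individual has a binary action and a continuous opinion, and revises both in response to the actions and opinions of others. A basic control problem is to move such a population from one consensus to the opposite one. For a permanently committed minority, success can be checked in polynomial time, while finding a smallest successful minority is NP-complete [3].

Raineri, Ye, and Zino [4] replace the committed minority with information broadcast to a target set. Since a permanent broadcast is costly, their feedback law removes agents from this set whenever a sufficient condition holds. This leaves two questions. Exactly when can an agent be released? And how small can the total control effort be made?

The model suggests that both questions should be tractable. The dynamics preserves order, there are finitely many action profiles, and for fixed actions the opinions contract. We show that the answer depends on what is known about the timing of revisions. If the controller must cope with arbitrarily slow agents, there is an exact test. If it seeks to exploit fully any known bound on the time between revisions, no exact test exists.

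For majority dynamics on directed graphs, which has finitely many states, convergence is PSPACE-complete [5]. Undecidability is known for piecewise affine and saturated systems [6], [7] and for influence systems [8]. Those constructions use expanding maps or state-dependent matrices, and neither is available here. We instead store a counter in the time between two events, an idea from hybrid systems [9] and spiking networks [10]. We have to realize it with fixed nonnegative weights and adversarial timing. Our exact test builds on the principle, established for binary-action supermodular games in [11], [12], that the least reachable equilibrium is found by a descent followed by an ascent. Here the descent may take infinitely many steps, and a single revision may raise an action while lowering an opinion.

We make three contributions. First, for every fixed activation window, we prove that on directed networks safe release is undecidable and the optimal worst-case effort is uncomputable (Theorem 1 and Corollary 1). Second, for synchronous updates, we obtain undecidability with identical agents on unweighted directed graphs (Theorem 2). Third, for an unknown window, we give an exact test, identify a class on which it is polynomial, and prove coNP-hardness in general (Theorems 3 and 4).

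## II. Model and Problem Statement

### A. Coevolutionary Model with a Broadcast

*Agents.* Each $i\in\mathcal V=\{1,\dots,n\}$ has an action $x_i\in\{-1,+1\}$, an opinion $y_i\in[-1,1]$, and parameters $\lambda_i,\beta_i\in(0,1]$. We call $i$ *on* if $x_i=+1$ and *off* otherwise. States $z=(x,y)$ are ordered componentwise. Actions are observed through a matrix $A$, and opinions are heard through a matrix $W$. Both are stochastic and irreducible, and self-weights are allowed. In all algorithmic statements, the data are rational.

*Update rule.* Let $\gamma\in\{0,1\}^n$ be the indicator of the target set $\mathcal C$, and let $\Lambda=\mathrm{diag}(\lambda)$. Define
$$B=(I-\Lambda)(I-\mathrm{diag}(\gamma))W,\qquad M(y)=By+(I-\Lambda)\gamma,$$
$$\delta_i(z)=2\beta_iM_i(y)+(1-\beta_i)(Ax)_i,\qquad G_x(y)=M(y)+\Lambda x .$$
Let $s_i(z)$ be the sign of $\delta_i(z)$, with $s_i(z)=x_i$ if $\delta_i(z)=0$. We say that $i$ *prefers* $s_i(z)$. The update rule of [4, Proposition 1], with broadcast content $+1$, is
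$$F(z)=\big(s(z),\,G_{s(z)}(y)\big).\tag{1}$$
For $R\subseteq\mathcal V$, the map $F_R$ replaces $z_i$ by $F_i(z)$ for $i\in R$ and leaves the other agents unchanged. The dynamics is $z(t+1)=F_{\mathcal R(t)}(z(t))$, evaluated with the target set $\mathcal C(t)$.

*Activation.* Let $\mathscr R_T$ be the set of sequences $(\mathcal R(t))_{t\ge0}$ that activate every agent in any $T$ consecutive steps. Thus $T=1$ is the synchronous case. The sequences admitted in [3], [4] form the set $\mathscr R_\infty=\bigcup_T\mathscr R_T$. A sequence is *fair* if it activates every agent infinitely often. A *sweep* is a time interval in which every agent is activated.

**Lemma 1.** *The map $F_R$ is nondecreasing in $z$ and in $\gamma$. If the target set is constant, $\zeta\le F(\zeta)$, and $z(0)\ge\zeta$, then $z(t)\ge F^k(\zeta)$ at all times after $k$ consecutive sweeps.*

*Proof.* The maps $M$ and $\delta$ and the tie rule are nondecreasing, which gives the first claim. It follows that $F^k(\zeta)\le F^{k+1}(\zeta)$. If $z(t)\ge F^k(\zeta)$, each activated agent $i$ obtains a state at least $F^{k+1}(\zeta)_i$. So the bound persists, and it improves after one sweep. ∎

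### B. Problem Statement

A trajectory *succeeds* if $x(t)=\mathbf 1$ for all large $t$.

**Definition 1.** Let $T\in\{1,2,\dots,\infty\}$. A pair $(z,\mathcal C)$ is *$T$-safe* if the trajectory from $z$ with constant target set $\mathcal C$ succeeds for every sequence in $\mathscr R_T$.

**Problem 1.** Given the network, the current state $z$, and a proposed target set $\mathcal C$, decide whether $(z,\mathcal C)$ is $T$-safe.

A *control law* selects $\mathcal C(t)$ deterministically from the history, before $\mathcal R(t)$ is revealed. It is *$T$-effective* if the trajectory from $x=y=-\mathbf 1$ succeeds for every sequence in $\mathscr R_T$. Its *effort* is the supremum of $\sum_t|\mathcal C(t)|$ over these sequences. It is *shrinking* if $\mathcal C(t+1)\subseteq\mathcal C(t)$ always holds, as for the law in [4].

**Problem 2.** Compute the least effort $J_T^*$ of a $T$-effective law, and the least effort $J_T^\downarrow$ of a shrinking $T$-effective law.

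## III. Known Activation Window

A two-counter machine is a finite program whose instructions increment a counter, test a counter for zero and decrement it if it is positive, or halt. Whether such a machine halts from zero counters is undecidable [13].

**Theorem 1.** *Let $1\le T<\infty$. From a two-counter machine $\mathcal M$ and an integer $K\ge T^3$, one can compute a directed network with $A=W$, parameters $(\lambda_i,\beta_i)\in\{(1,\frac12),(\frac12,1)\}$, and two agents $g,e$, with the following properties.*

1. *A constant target set is $T$-effective if and only if it contains $g$ and $e$. Moreover, $J_T^*\le J_T^\downarrow<\infty$.*
2. *If $\mathcal M$ halts, every law that targets $g$ during $[0,T)$ and $e$ during $[0,T^2)$ is $T$-effective. In particular, $J_T^\downarrow\le T^2+T$.*
3. *If $\mathcal M$ does not halt, no law with $\mathcal C(t)=\emptyset$ for all $t\ge K$ is $T$-effective, even if it targets everyone before time $K$. Moreover, $J_T^*>T^2+T$.*

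**Corollary 1.** *Fix $1\le T<\infty$. Problem 1 is undecidable, even when $\mathcal C=\emptyset$ and $z$ is reached from $-\mathbf 1$ under the smallest effective constant target set. The value $J_T^*$ is uncomputable, and no algorithm approximates $J_T^\downarrow$ within a constant factor.*

*Proof.* Let $z$ be the state after $T^2$ synchronous steps with target set $\{g,e\}$. These steps, followed by any sequence in $\mathscr R_T$, form a sequence in $\mathscr R_T$. So $(z,\emptyset)$ is $T$-safe if $\mathcal M$ halts.

If $\mathcal M$ does not halt, the law that targets $\{g,e\}$ during $[0,T^3)$ and then stops fails for some sequence in $\mathscr R_T$. By Lemma 1, its state at time $T^3$ is at least $z$. The rest of that sequence therefore also fails from $z$.

Next, $\mathcal M$ halts if and only if $J_T^*\le T^2+T$. Finally, a shrinking law of effort at most $K$ has stopped by time $K$. Hence $J_T^\downarrow\le T^2+T$ if $\mathcal M$ halts and $J_T^\downarrow>K$ otherwise, and $K$ is arbitrarily large. ∎

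In the synchronous case, undecidability requires neither heterogeneous agents nor extreme parameters. The next theorem is proved in Appendix C.

**Theorem 2.** *Fix rational $\lambda,\beta\in(0,1]$ with $2\beta(1-\lambda)>1-\beta$, common to all agents. The following problem is undecidable. The input is a strongly connected simple directed graph without loops, with $A=W$ its row-normalized adjacency matrix, and a set $\mathcal C$. The question is whether the synchronous trajectory from $-\mathbf 1$ succeeds when $\mathcal C$ is targeted at time $0$ and nobody is targeted afterwards.*

The condition on the parameters cannot be weakened. If it fails, then $\delta_i\le0$ whenever $x=-\mathbf 1$, so no broadcast ever changes an action.

The rest of this section proves Theorem 1.

### A. Counting with Clocks

A *clock automaton* has a finite state set $Q$, an initial state $q_0$, a set $Q_H\subseteq Q\setminus\{q_0\}$ of halting states, and three clocks $0,1,2$. Each state $q$ specifies:

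- the clocks that it resets, with $q_0$ resetting all three;
- two *contestants* $(c_\sigma,r_\sigma)$, $\sigma\in\{1,2\}$, each a clock and a rate in $\{1,2,3,4\}$;
- two successors $q^1,q^2$.

The run $q_0,q_1,\dots$ is defined as follows. Let $\tau_c(k)$ be the last round $\tau\le k$ such that $q_\tau$ resets $c$, and put
$$\mathrm{age}_c(k)=k-\tau_c(k)+\tfrac12 .$$
The *score* of contestant $(c,r)$ in round $k$ is $r\cdot\mathrm{age}_c(k)$. The contestant $\sigma_k$ of $q_k$ with the smaller score wins, and $q_{k+1}=q_k^{\sigma_k}$.

**Lemma 2.** *From $\mathcal M$ one can compute a clock automaton whose run has no ties and visits $Q_H$ if and only if $\mathcal M$ halts.*

*Proof.* Encode counter values $k_1,k_2$ by $Z=2^{k_1}3^{k_2}$, as in [13]. Each instruction multiplies $Z$ by some $\alpha\in\{1,2,3,\frac12,\frac13\}$, and $\alpha Z$ is an integer. Both $\alpha$ and the next instruction are determined by the current instruction and $Z\bmod 6$. We treat halting as a loop with $\alpha=1$.

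The automaton executes each instruction in a *phase*, whose rounds are numbered $d=0,1,\dots$. Its state records $\alpha=\alpha_1/\alpha_2$ in lowest terms, the next instruction, a clock $c\in\{1,2\}$, $\min\{d,2\}$, and $d\bmod 6$. It resets clock $0$ when $d=0$, and clock $3-c$ when $d=1$. The contestants are $(0,\alpha_1+\alpha_2)$ and $(c,\alpha_1)$. The phase ends when the second contestant wins.

Suppose that clock $c$ was last reset $Z$ rounds before the phase starts. The first score minus the second is
$$(\alpha_1+\alpha_2)(d+\tfrac12)-\alpha_1(Z+d+\tfrac12)=\alpha_2(d+\tfrac12-\alpha Z).$$
This is never zero, and it first becomes positive at $d=\alpha Z\ge1$. The state then contains $\alpha Z\bmod 6$, which determines the next phase. That phase starts $\alpha Z$ rounds after the reset of clock $3-c$, and it uses this clock in place of $c$.

The state $q_0$ has contestants $(0,1)$ and $(0,2)$, and it leads to the first phase, in which $Z=1$. The halting states are those whose recorded instruction is the halting one. ∎

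We discard the states that cannot be reached from $q_0$ along successors.

### B. The Network

Set
$$\Delta=(K+4)T,\qquad m=50(K+4),\qquad L=2mT=100\Delta,\qquad\varepsilon=\tfrac18 .$$
One round of the automaton will take $L$ time steps. There are two types of agents.

A *gate* has $(\lambda_i,\beta_i)=(1,\frac12)$. It ignores the broadcast, prefers the sign of $(Ax)_i$, and has $y_i=x_i$.

A *listener* has $(\lambda_i,\beta_i)=(\frac12,1)$. If it is not targeted, it prefers the sign of $(Wy)_i$, and its new opinion is $\frac12((Wy)_i+s_i)$. If it is targeted when activated, it moves to $(1,1)$.

*Inputs.* There is a distinguished gate $h$. The listener $g$ puts weight $\frac34$ on itself and $\frac14$ on $h$. The listener $e$ puts weight $1$ on $h$, so it prefers $+1$ exactly when it is targeted or $h$ is on.

*Conditions.* Every gate, including $h$, is specified by a condition
$$\sum_{j\text{ on}}\kappa_j\ge\vartheta,$$
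where the $\kappa_j\ge0$ and $\vartheta$ are integers with $1\le\vartheta\le\kappa:=\sum_j\kappa_j$. Before normalization, the gate puts weight $\kappa_j+\frac1{2n}$ on each $j$, an additional $3\kappa-2\vartheta+1$ on $g$, and an additional $2\kappa$ on $h$.

If $g$ is on and $h$ is off, the weighted sum of actions is within $\frac12$ of $2(\sum_{j\text{ on}}\kappa_j-\vartheta)+1$. The gate then prefers $+1$ exactly when its condition holds. If $g$ and $h$ have the same action, every gate prefers that action.

Consequently, $g$ and $h$ stay at $(-1,-1)$ until $g$ is activated while targeted. From then on $g$ is on and $y_g\ge\frac12$, because $\frac34\cdot\frac12-\frac14>0$.

*Signals.* For each $q\in Q$ there are gates $(q,j)$, $1\le j<2m$, and $(q,2m,\sigma)$, $\sigma\in\{1,2\}$. These *signal gates*, together with $e$, are the *signal agents*. Each signal agent $u=u^{(0)}$ has a tail of gates $u^{(1)},\dots,u^{(T-1)}$, where the condition of $u^{(i)}$ is that $u^{(i-1)}$ is on. We write $[u]$ for "$u$ or $u^{(T-1)}$ is on". An adversary can shorten a pulse by $T-1$ steps at every gate, and the tails restore this loss.

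The remaining conditions are listed below. Each has the required threshold form.

| Gate | Condition |
|---|---|
| $(q,1)$ | $[(q',2m,\sigma)]$ for some $q',\sigma$ with $(q')^\sigma=q$, or $q=q_0$ and $[e]$ |
| $(q,j)$, $1<j<2m$ | $[(q,j-1)]$ |
| $(q,2m,\sigma)$ | $[(q,2m-1)]$, and $C_{q,\sigma}$ (defined below) is on |
| $p_c$ | $[(q,m)]$ for some $q$ that resets $c$ |
| $\bar p_c$ | some signal gate is on, other than those $(q,j)$ with $q$ resetting $c$ and $m-K\le j\le m+K$ |
| $v$ | $v$ or $e^{(T-1)}$ is on |
| $h$ | $v$ is on, and either some $(q,1)$ with $q\in Q_H$ is on or both $e$ and $(q_0,m)$ are on |

*Traces and comparators.* For each clock $c$ and rate $r$ there are two listeners, called traces. The trace $P_{c,r}$ has input $p_c$ and factor $\rho=\varepsilon^r$. The trace $N_{c,r}$ has input $\bar p_c$ and factor $\rho=\varepsilon^{rT}$. A trace puts weight $2\rho$ on itself and $1-2\rho$ on its input. When activated and not targeted, it copies the action $x_{\rm in}$ of its input, and
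$$y\leftarrow\rho y+(1-\rho)x_{\rm in}.\tag{2}$$
The comparator $C_{q,\sigma}$ is a listener. It puts weight $\frac12$ on the $P$-trace of contestant $\sigma$ of $q$, and weight $\frac12$ on the $N$-trace of the other contestant. It therefore compares the two decaying quantities $1+y_P$ and $1-y_N$.

The network is strongly connected, since every gate listens to everyone and every listener has a path to a gate. For a fair sequence, a trajectory from $-\mathbf 1$ succeeds if and only if $h$ is ever on. Indeed, once $h$ is on, all gates and $e$ turn on for good. By (2) the traces then turn on with positive opinions, and the comparators follow.

### C. Proof of Theorem 1

The two lemmas below are proved in Appendices A and B.

**Lemma 3.** *Take any sequence in $\mathscr R_T$, and let $g$ be targeted during $[0,T)$. Then $h$ turns on if $e$ is targeted during $[0,(m+2)T)$. It also turns on if $\mathcal M$ halts and $e$ is targeted during $[0,T^2)$.*

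For a given law, we define the *lazy sequence* step by step. The $P$-traces and the comparators are always active. The $N$-traces are active at the multiples of $T$. Any other agent is active at time $t$ unless it is off, prefers $+1$, and was active at one of the times $t-T+1,\dots,t-1$. Here all agents count as active at time $-1$. This sequence lies in $\mathscr R_T$ and has the following property.

**(L)** If a gate, $g$, or $e$ is on at time $t$, then it preferred $+1$ throughout $[t-T,t)$.

To see this, let $t'<t$ be the last time at which the agent preferred $-1$, with $t'=-1$ if there is none. The agent is active at $t'$ and off at $t'+1$. It is not activated again before $t'+T$, so $t\ge t'+T+1$.

**Lemma 4.** *Suppose that $\mathcal M$ does not halt. Assume that, under the lazy sequence, $e$ is targeted only within some interval $[t^\circ,t^\circ+K)$, and no agent other than $g$ is targeted from time $t^\circ+K$ on. Then $h$ is never on.*

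*Proof of Theorem 1.* If $g$ is never targeted, $h$ stays off. If $e$ is never targeted, neither $v$ nor $h$ can be the first of the two to turn on. Together with Lemma 3, this proves items 1 and 2. Lemma 4 with $t^\circ=0$ proves the first claim of item 3.

Now suppose that $\mathcal M$ does not halt and that a $T$-effective law has effort at most $T^2+T$. Under the lazy sequence $h$ turns on, and $g$ and $v$ turn on before it. By (L), $g$ was targeted at least $T$ times.

Also by (L), $e^{(T-1)}$ was on at $T$ consecutive times before $v$ first turned on. Apply (L) successively to $e^{(T-1)},\dots,e^{(0)}$. Each application lengthens the interval by $T-1$, so $e$ was targeted at $T+T(T-1)=T^2$ consecutive times. This exhausts the effort. Lemma 4 therefore applies and shows that $h$ is never on, a contradiction. ∎

## IV. Unknown Activation Window

Call agent $i$ *sincere* if
$$\lambda_i\ge\tfrac12\quad\text{or}\quad2\beta_i\lambda_i\ge1-\beta_i .$$
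Call $(x_i,y_i)$ *aligned* if $x_i=+1$ and $y_i\ge0$, or $x_i=-1$ and $y_i\le0$.

Every update of a sincere agent is aligned. Indeed, $s_i=+1$ implies
$$M_i\ge-\min\Big\{1-\lambda_i,\ \frac{1-\beta_i}{2\beta_i}\Big\}\ge-\lambda_i,\tag{3}$$
and the case $s_i=-1$ is symmetric. So a sincere population that starts from $-\mathbf 1$ stays aligned under every law. The three parameter pairs simulated in [4] are sincere, and so are the agents in Theorem 1.

**Theorem 3.** *For arbitrary rational data, Algorithm 1 terminates and decides whether $(z,\mathcal C)$ is $\infty$-safe. An $\infty$-safe pair succeeds for every fair sequence. If all agents are sincere and aligned in $z$, the algorithm runs in polynomial time.*

Thus, on one and the same class of instances, Problem 1 is polynomial for $T=\infty$ and undecidable for every finite $T$.

### A. Marked Opinions

The target set is now fixed. At a tie, it matters whether an opinion reaches its limit or only approaches it. We record this with a mark, in the spirit of the sign abstraction in [14].

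Each real number $a$ is split into $a^-<a<a^+$, and numbers with different real parts are ordered by those parts. Multiplication by a positive real keeps the mark, and multiplication by zero gives $0$. A sum has mark $-$ if some term does. Otherwise it has mark $+$ if some term does, and no mark if none does.

These operations are monotone. Hence (1) extends to marked states, and both (3) and Lemma 1, for fixed $\gamma$, remain valid. We say that $i$ *hears* $j$ if $B_{ij}>0$.

**Lemma 5.** *Let $(x,y)$ have no minus marks.*

*(a) For $S\subseteq\mathcal V$, put $y^0=y$ and $y^{k+1}_i=\min\{y_i,G_x(y^k)_i\}$ for $i\in S$, keeping the other entries fixed. Then $y^\downarrow=\inf_ky^k$ has no minus marks, and $y^\downarrow_i=\min\{y_i,G_x(y^\downarrow)_i\}$ for $i\in S$.*

*(b) If $y\le G_x(y)$, then $y^\uparrow=\sup_kG_x^k(y)$ is a fixed point of $G_x$, and $s(x,G_x^k(y))=s(x,y^\uparrow)$ for large $k$.*

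*Both limits are computable in polynomial time.*

*Proof.* (a) The sequence is nonincreasing. Its real parts converge to the greatest real vector $w$ that is bounded by the real part of $y$ and satisfies $w_i\le G_x(w)_i$ on $S$. This vector is found by linear programming.

Let $E_k$ be the set of $i$ with $y_i^k=w_i$, unmarked. We have $i\in E_{k+1}$ in exactly two cases: either $y_i=w_i$, or $i\in S$, $G_x(w)_i=w_i$, and $i$ hears only agents in $E_k$. These sets increase, so they are constant from $k=n$ on. Thus $y_i^\downarrow=w_i$ on $E_n$ and $y_i^\downarrow=w_i^+$ elsewhere. The same description of $E_{k+1}$ gives the stated equation.

(b) The sequence $y^k=G_x^k(y)$ is nondecreasing. Its real parts converge to the unique real fixed point $w$ of $G_x$. Let $D_k$ be the set where the real part of $y^k$ is strictly below $w$. These sets decrease, and $i\in D_{k+1}$ if and only if $i$ hears an agent in $D_k$. So $D_k$ equals a fixed set $D$ for $k\ge n$.

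Agents outside $D$ hear only agents outside $D$. From step $n$ on, their marks evolve autonomously and can only rise, so they are constant from step $2n$ on. Hence $y_i^\uparrow=w_i^-$ on $D$ and $y_i^\uparrow=y_i^{2n}$ elsewhere. This vector is a fixed point of $G_x$.

For $i\notin D$, we have $\delta_i(x,y^k)=\delta_i(x,y^\uparrow)$ for $k\ge2n$. For $i\in D$, the value $\delta_i(x,y^\uparrow)$ has the form $a^-$, and the real part of $\delta_i(x,y^k)$ tends to $a$ strictly from below. In both cases the signs agree for large $k$. ∎

### B. An Exact Test

**Algorithm 1: Safety test.** The procedure Safe$(\zeta)$, with $\zeta=(x,y)$, is first called with $\zeta=z$.

1. *Descent.* Repeat the following pass until it changes neither $x$ nor $s(\zeta)$.
   - (a) With $S=\{i:s_i(\zeta)=x_i\}$, replace $y$ by $y^\downarrow$.
   - (b) With $R=\{i:F_i(\zeta)\le\zeta_i\}$, replace $\zeta$ by $F_R(\zeta)$.
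2. *Branching.* Let $X$ be the set of $i$ for which $F_i(\zeta)$ and $\zeta_i$ are incomparable. If $X\ne\emptyset$, return true if Safe$(F_R(\zeta))$ is true for every nonempty $R\subseteq X$, and return false otherwise.
3. *Ascent.* Set $x^*\leftarrow s(\zeta)$. Repeat $y^*\leftarrow\sup_kG_{x^*}^k(y)$ and $x^*\leftarrow s(x^*,y^*)$ until $x^*$ does not change. Return true if and only if $x^*=\mathbf 1$.

*Proof of Theorem 3.*

*Step 1: the two loops.* During the descent $\zeta$ decreases, and so do $x$ and $s(\zeta)$. Hence there are at most $2n+1$ passes.

In the last pass $x$ and $s(\zeta)$ are constant. After operation (a), Lemma 5 gives $F_i(\zeta)\ge\zeta_i$ on $S$. No agent outside $S$ belongs to $R$, since its action would change. So operation (b) does nothing, and at the end
$$F_i(\zeta)\ge\zeta_i\quad\text{for all }i\notin X.\tag{4}$$

The ascent is entered only if $\zeta\le F(\zeta)$. By monotonicity, the successive vectors $x^*$ are nondecreasing and satisfy $y\le G_{x^*}(y)$. After at most $n+1$ passes, the loop ends at a fixed point $\zeta^*=(x^*,y^*)\ge\zeta$ of $F$.

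Moreover, the actions of $F^k(\zeta)$ are eventually at least $x^*$. This is clear for the initial value of $x^*$. If it holds for some value, then $F^{k+l}(\zeta)\ge(x^*,G_{x^*}^l(y))$ for large $k$ and all $l$. By Lemma 5(b), it then holds for the next value.

*Step 2: termination.* The recursion tree is finitely branching, so it suffices to exclude an infinite branch. Such a branch gives an infinite sequence of states, related by the operations of descent and branching. Each branching changes an action. Two facts hold along this sequence.

- Whenever $\zeta_i$ changes, its new opinion is $M_i(y')+\lambda_ix_i$. Here $x_i$ is its new action, and $y'$ is the opinion vector just before or just after the operation.
- An opinion can increase only in a branching, and then the new action is $-1$.

Let $\overline y$ and $\underline y$ be the upper and lower limits of the real parts of the opinions, which stay in $[-1,1]$. If the opinion of $i$ increases only finitely often, then $\overline y_i=\underline y_i$. Otherwise $\overline y_i$ is approached along the increases, and the two facts give
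$$\overline y_i\le M_i(\overline y)-\lambda_i,\qquad\underline y_i\ge M_i(\underline y)-\lambda_i .$$
Hence $0\le\overline y-\underline y\le B(\overline y-\underline y)$. Since $\|B\|_\infty<1$, the real parts converge to some $y^\infty$.

However, some agent $i$ changes action infinitely often. By the first fact, $y_i^\infty$ equals both $M_i(y^\infty)+\lambda_i$ and $M_i(y^\infty)-\lambda_i$. This is impossible.

*Step 3: the answer "true" is correct.* Consider a fair sequence. Suppose that the current state dominates the state $\zeta$ produced by the descent in some call. This holds at time $0$ for the first call.

By (4), $F_R(\zeta)\ge F_{R\cap X}(\zeta)$ for every $R$. So the trajectory stays above $\zeta$ until an agent in $X$ is activated. It then dominates the argument of a recursive call, and hence the result of that call's descent.

Since the tree is finite, the trajectory eventually dominates a state $\zeta$ from which an ascent is run. This ascent returned $x^*=\mathbf 1$. By Step 1 and Lemma 1, the trajectory succeeds.

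*Step 4: attainability.* For a state $\zeta$ without minus marks, let $\zeta[\eta]$ be obtained by replacing each $a^+$ with $a+\eta$. The maps $F_R$ are defined and monotone for all real opinions. Call $\zeta$ *attainable* if, for every $\eta>0$, finitely many activations lead from $z$ to a state at most $\zeta[\eta]$. Any larger state without minus marks is then attainable too.

For small $\eta$ we have $s(\zeta[\eta])=s(\zeta)$, and so $F_R(\zeta[\eta])\le F_R(\zeta)[\eta]$. Thus every $F_R$ preserves attainability.

In operation (a), let $R_k=\{i:y_i^{k+1}<y_i^k\}\subseteq S$. Since $s_i(x,y^k)\le x_i$ on $S$, we have $F_{R_k}(x,y^k)\le(x,y^{k+1})$. So every $(x,y^k)$ is attainable. For any $\eta>0$ and large $k$, we also have $y^k[\eta/2]\le y^\downarrow[\eta]$. Hence $(x,y^\downarrow)$ is attainable. It follows that every state from which an ascent is run is attainable.

*Step 5: the answer "false" is correct.* In this case some attainable $\zeta$ lies below a fixed point $\zeta^*$ with $x^*\ne\mathbf 1$. Let $w$ be the real part of $y^*$. Partition the agents into $\mathcal V^-,\mathcal V^0,\mathcal V^+$ according to the marks of $y^*$. The equation $y^*=G_{x^*}(y^*)$ shows that every agent in $\mathcal V^-$ hears an agent in $\mathcal V^-$, and that agents in $\mathcal V^0$ hear only agents in $\mathcal V^0$.

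If $x_i^*=-1$, then $\delta_i(\zeta^*)\le0$, and this number has the same mark as $y_i^*$. So $\delta_i(x^*,w)\le0$, with strict inequality if $i\in\mathcal V^+$. Choose $\eta_0>0$ such that $\delta_i(x^*,w)+2\eta_0<0$ for all $i\in\mathcal V^+$ with $x_i^*=-1$.

Let $b\in(0,1]$ be a lower bound on the positive entries of $B$, and let $\varrho=\|B\|_\infty<1$. Define
$$U(\theta,\eta)=\big(x^*,\ w-\theta\mathbf 1_{\mathcal V^-}+\eta\mathbf 1_{\mathcal V^+}\big).$$
The entries of $B(-\theta\mathbf 1_{\mathcal V^-}+\eta\mathbf 1_{\mathcal V^+})$ are at most $-b\theta+\eta$ on $\mathcal V^-$, zero on $\mathcal V^0$, and at most $\varrho\eta$ on $\mathcal V^+$. For $\eta\le\eta_0$, it follows that
$$F_{\mathcal V^+}(U(\theta,\eta))\le U(\theta,\varrho\eta).$$
If also $\eta\le b\theta/2$, then
$$F(U(\theta,\eta))\le U(b\theta/2,\varrho\eta).$$

Choose $T$ with $\varrho^T\le b/2$. Let a *block* consist of one activation of everyone, followed by $T-1$ activations of $\mathcal V^+$. A block turns the upper bound $U(\theta,\eta)$ into $U(b\theta/2,b\eta/2)$. Both conditions on $\eta$ are preserved, so blocks can be repeated forever with $x(t)\le x^*$.

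Finally, $\zeta\le\zeta^*$ and $\zeta$ has no minus marks. So there is $\theta>0$ with $\zeta[\eta]\le U(\theta,\eta)$ for all small $\eta$. By attainability, a finite prefix leads below $U(\theta,\eta)$ with $\eta\le\min\{\eta_0,b\theta/2\}$. This prefix, followed by the blocks, is a sequence in $\mathscr R_\infty$ that fails.

Steps 3 and 5 together also prove the claim on fair sequences.

*Step 6: sincere agents.* If operation (a) lowers $y_i$, then afterwards $y_i=G_x(y)_i$ and $s_i(\zeta)\le x_i$. So $i$ is updated in operation (b). By (3), all agents are therefore aligned after each pass. Any two aligned pairs are comparable, so $X=\emptyset$ and there is no recursion.

The algorithm thus makes $O(n)$ calls to Lemma 5. The real part of each limit solves a linear system whose matrix is a principal submatrix of $I-B$. Each pass therefore multiplies a common denominator of the opinions by an integer whose length is polynomial in the network data. All numbers keep polynomial length. ∎

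### C. Hardness Without Sincerity

**Theorem 4.** *For general parameters and states, deciding $\infty$-safety is coNP-hard, even for $\mathcal C=\emptyset$.*

*Proof.* Take a loopless digraph with $\ell$ arcs and an integer $1\le k\le\ell$. Deciding whether some ordering of its vertices has at least $k$ forward arcs is NP-complete, being equivalent to the feedback arc set problem [15]. Introduce the following agents.

- Agents $h$ and $h'$ have $(\lambda,\beta)=(1,\frac12)$ and uniform rows in $W$. They start at $(1,1)$ and $(-1,-1)$, respectively. Agent $h'$ observes only $h$.
- Each vertex has $(\lambda,\beta)=(\frac14,\frac14)$ and starts at $(-1,1)$. It observes only $h$ and hears only $h'$.
- Each arc $(u,v)$ has $(\lambda,\beta)=(\frac12,\frac35)$ and starts at $(1,1)$. It observes only $v$ and hears only $u$, so its $\delta$ equals $(3y_u+2x_v)/5$.

Before normalization, the row of $h$ in $A$ has weight $\ell+2k-1$ on $h$, weight $2\ell$ on $h'$, weight $1$ on each arc, and total weight $\frac12$ spread over the vertices. Both layers are irreducible.

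If $h$ and $h'$ agree, they keep their action forever. If $h$ is on and $h'$ is off, then $h$ prefers $-1$ exactly when at least $k$ arcs are off. While $h$ stays on, an activated vertex moves to $(1,-\frac12)$ if $h'$ is off, and to $(1,1)$ otherwise. During this period an arc $(u,v)$ can turn off only if $u$ has already been activated and $v$ has not.

Suppose that an ordering has $k$ forward arcs. Activate the vertices in this order, each followed by its outgoing forward arcs, and then activate $h$. Now $h$ and $h'$ are off forever, so the state is not $\infty$-safe.

Conversely, if $h$ ever turns off, ordering the vertices by first activation gives $k$ forward arcs. If $h$ never turns off, then $h'$, the vertices, and the arcs all turn on for good. ∎

### D. Closed-Loop Control

Start from an $\infty$-effective constant target set, and fix an infinite set of revision times. At each of them, use Algorithm 1 to remove targeted agents one at a time, as long as some removal leaves an $\infty$-safe pair.

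**Corollary 2.** *For every fair sequence, this law succeeds and stops broadcasting in finite time. Whenever it refuses a removal, keeping the reduced target set from then on would fail for some sequence in $\mathscr R_\infty$. For sincere agents, each revision takes time polynomial in the size of the network data and of the current state.*

*Proof.* The set $\mathscr R_\infty$ is closed under adding finite prefixes, so $\infty$-safety is preserved along trajectories. The target set changes finitely often, and the last pair is safe. By Theorem 3, eventually $x(t)=\mathbf 1$. Each further sweep contracts $\|\mathbf 1-y\|_\infty$ by a factor at most $\|B\|_\infty<1$, so eventually $y(t)\ge0$. At such a state every target set is safe, and the next revision removes all remaining agents. The other claims restate Theorem 3. ∎

The independent Bernoulli activations simulated in [4] are almost surely fair. Under them, this law succeeds with probability one.

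## V. Conclusion

On directed networks, no algorithm can recognize exactly the safe moments to stop a broadcast under a known activation window, or compute the least worst-case effort. Requiring safety for all windows makes the first task decidable, and polynomial for sincere populations.

The undecidability proofs use directed networks and exactly balanced weights, so they leave undirected networks and generic weights open. For $T\ge2$, they concern guarantees over all admissible sequences and say nothing about a prescribed probability law. The exact complexity of $\infty$-safety without sincerity also remains open.

## Appendix

In Appendices A and B, put $t_k=T+kL$ and $\theta_k=t_k+mT$. Let $u_{k,j}=(q_k,j)$ for $j<2m$, and $u_{k,2m}=(q_k,2m,\sigma_k)$. Define
$$I_{k,j}(\omega)=[t_k+jT,\ t_k+jT+\omega).$$
Note that $t_{k+1}-\theta_{\tau_c(k)}=L\,\mathrm{age}_c(k)$.

Let $(c,r)$ be the winner and $(c',r')$ the loser of round $k$. Write $\tau=\tau_c(k)$, $\tau'=\tau_{c'}(k)$, $a=\mathrm{age}_c(k)$, and $a'=\mathrm{age}_{c'}(k)$. Since $r'a'-ra\ge\frac12$ and $L/2-16\Delta\ge1$, we have
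$$2\varepsilon^{r'(La'-3\Delta)}<\varepsilon^{r(La+\Delta)}.\tag{5}$$

### A. Proof of Lemma 3

By Lemma 1, we may assume that there is no control beyond that stated. The agent $g$ is on from time $T$, and from then on a gate prefers $+1$ whenever its condition holds. Any agent that prefers $+1$ throughout $[t-T,t)$ is on at time $t$.

Let $\omega\ge T^2-T+1$, so that $\omega\ge T$. Suppose that a signal agent $u$ is on during $[t,t+\omega)$, with $t\ge T$. Then $u^{(i)}$ is on during $[t+iT,t+\omega+i)$. Hence $[u]$ holds during $[t,t+\omega+T-1)$. A gate whose condition holds on this interval is on during $[t+T,t+T+\omega)$. So the pulse is passed on with delay $T$ and no loss of width.

Let $e$ be targeted during $[0,T^2)$, and take $\omega=T^2-T+1$. Then $e$ is on during $[t_0,t_0+\omega)$, and $e^{(T-1)}$ is on during $[T^2,T^2+T)$. Thus $v$ is on from time $T^2+T$.

We claim that $u_{k,j}$ is on throughout $I_{k,j}(\omega)$ for all $k,j$. We use induction on time; each deduction below uses the claim only at earlier times. By the propagation of pulses, it suffices to show that $C_{q_k,\sigma_k}$ prefers $+1$ whenever $|t-t_{k+1}|\le\Delta$.

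The gate $p_c$ is on during $[\theta_\tau+T,\theta_\tau+2T)$. The trace $P=P_{c,r}$ is activated in this interval, after which $1+y_P\ge1$. By (2), each later step multiplies $1+y_P$ by at least $\varepsilon^r$. Therefore
$$1+y_P(t)\ge\varepsilon^{r(La+\Delta)}.$$

Consecutive intervals $I_{\cdot,\cdot}(\omega)$ leave no gaps, and no round in $(\tau',k]$ resets $c'$. Also $t<\theta_{k+1}-KT$. Hence the condition of $\bar p_{c'}$ holds during $[\theta_{\tau'}+(K+1)T,t)$, and this gate is on during $[\theta_{\tau'}+\Delta,t)$. In that interval $N=N_{c',r'}$ is activated at least $(La'-3\Delta)/T$ times. Therefore
$$1-y_N(t)\le2\varepsilon^{r'(La'-3\Delta)}.$$
By (5), $y_P(t)+y_N(t)>0$, which proves the claim.

If $\mathcal M$ halts, some $(q,1)$ with $q\in Q_H$ is thus on for $T$ consecutive steps after $v$ has turned on. So $h$ turns on.

If instead $e$ is targeted during $[0,(m+2)T)$, its pulse has width $(m+1)T+1$. This pulse reaches $(q_0,m)$ without using any comparator. Then $e$, $(q_0,m)$, and $v$ are all on during $[(m+1)T,(m+2)T)$, and again $h$ turns on. ∎

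### B. Proof of Lemma 4

Shift time so that $t^\circ=0$. We show by induction on $t$ that $h$ is off at time $t$, and that a signal gate is on at time $t$ only if it equals some $u_{k,j}$ with $t\in I_{k,j}(K)$.

While $h$ is off, a gate prefers $+1$ only if its condition holds. By (L), $e$ can be on only during $[t_0,t_0+K)$.

Suppose that a signal agent $u$ is on only within intervals $[t',t'+K)$ whose starting points are at least $L$ apart. By (L), $[u]$ holds only within the intervals $[t',t'+K+T-1)$. A gate whose condition holds only within such intervals is, again by (L), on only within the intervals $[t'+T,t'+T+K)$. So the claim on signal gates follows once we show that the comparator of the loser of round $k$ prefers $-1$ whenever $|t-t_{k+1}|\le\Delta$. Since $\theta_0\ge K$, no trace or comparator is targeted at the times considered below.

The gate $p_{c'}$ is off during $[\theta_{\tau'}+\Delta,t)$, and $P=P_{c',r'}$ is active at every step. Hence
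$$1+y_P(t)\le2\varepsilon^{r'(La'-2\Delta)}.$$

During $[\theta_\tau-T,\theta_\tau+T)$, the only signal gates that can be on are the $(q_\tau,j)$ with $|j-m|\le K$. So $\bar p_c$ is off during $[\theta_\tau,\theta_\tau+T)$. The trace $N=N_{c,r}$ is activated in this interval, after which $1-y_N\ge1$. It is activated at most $(t-\theta_\tau)/T$ more times before $t$. By (2),
$$1-y_N(t)\ge\varepsilon^{r(La+\Delta)}.$$
By (5), $y_P(t)+y_N(t)<0$, as required.

Finally, the run avoids $Q_H$, and the interval of $e$ ends before that of $(q_0,m)$ begins. So the condition of $h$ never holds, which completes the induction. ∎

### C. Proof of Theorem 2

*Step 1: bits and registers.* Take the automaton of Lemma 2 and a rational $\varepsilon\in(0,\frac12]$. Write $\langle a\rangle=1$ if $a>0$, and $\langle a\rangle=0$ otherwise. We use bits $u_\top,u_{\rm in},u_{\rm go},u_{\rm halt},u_q,u_{q,\sigma}$ and real registers $\xi_{c,r}$. Initially $u_\top=u_{\rm in}=1$, and all other variables are zero.

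Let $\Sigma_q$ be the sum of the bits $u_{q',\sigma}$ with $(q')^\sigma=q$, plus $u_{\rm go}$ if $q=q_0$. The variables are updated simultaneously by
$$u_\top\leftarrow\langle u_\top\rangle,\qquad u_{\rm in}\leftarrow\langle-u_\top\rangle,\qquad u_{\rm go}\leftarrow\langle2u_{\rm in}-u_\top\rangle,$$
$$u_q\leftarrow\langle2\Sigma_q-u_\top\rangle,\qquad u_{\rm halt}\leftarrow\Big\langle2\sum_{q\in Q_H}u_q-u_\top\Big\rangle,$$
$$\xi_{c,r}\leftarrow\varepsilon^r\Big(\xi_{c,r}+\sum_{q\text{ resets }c}\Sigma_q\Big),$$
$$u_{q,\sigma}\leftarrow\big\langle\xi_{c_\sigma,r_\sigma}-\xi_{c_{3-\sigma},r_{3-\sigma}}+u_q-u_\top\big\rangle,$$
where the contestants in the last line are those of $q$.

By induction, $\Sigma_q(t)=1$ if $t=2k+1$ and $q=q_k$, and $\Sigma_q(t)=0$ otherwise. Indeed, the registers stay in $[0,\frac23]$, and
$$1\le\xi_{c,r}(2k+2)\,\varepsilon^{-2r\,\mathrm{age}_c(k)}\le\tfrac43 .$$
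The numbers $2r\,\mathrm{age}_c(k)$ of the two contestants are distinct integers, so the winner has the larger register. No argument of $\langle\cdot\rangle$ is ever zero, and $u_{\rm halt}$ is ever $1$ if and only if $\mathcal M$ halts.

Index the bits by $j,l$ and the registers by $k$. The system has the form
$$u_j\leftarrow\langle(Du+E\xi)_j\rangle,\qquad\xi_k\leftarrow\rho_k(\xi+Hu)_k .$$
Here $D,E,H$ do not depend on $\varepsilon$, and $\rho_k\le\varepsilon$, $\xi(0)=0$, and $Hu(0)=0$.

*Step 2: signed weights.* Put $\mu=2\beta(1-\lambda)>0$, $\nu=1-\beta$, and $\eta=\lambda/7$. We first run (1) without control and with a signed matrix $S$ in place of $A=W$, so that $\delta=S(\mu y+\nu x)$.

The agent set $\mathcal U$ consists of two reference agents $o,o'$, two agents $j,j'$ for each bit, and one agent $k$ for each register. With unit row vectors $\mathbf e_i$, define
$$\pi_j=\tfrac12(\mathbf e_j-\mathbf e_{j'}+\mathbf e_o-\mathbf e_{o'}),\qquad\chi_k=\mathbf e_k-\mathbf e_o,$$
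$$\varphi_j=\varepsilon\Big(\sum_l\frac{D_{jl}\pi_l}{\mu\lambda+\nu}+\sum_k\frac{E_{jk}\chi_k}{\mu}\Big),\qquad\psi_k=\frac{\rho_k}{1-\lambda}\Big(\chi_k+\sum_l\frac{H_{kl}\pi_l}{\lambda}\Big).$$
Choose $\varepsilon$ so small that all $\varphi_j$ and $\psi_k$ have $\ell_1$-norm below $\eta\lambda$. The rows of $S$ are
$$S_o=\eta\mathbf e_o,\quad S_{o'}=2\eta\mathbf e_o,\quad S_j=\varphi_j,\quad S_{j'}=\varphi_j-\eta\mathbf e_o,\quad S_k=\psi_k+\eta\mathbf e_o .$$
Each has norm at most $2\eta<1$, so opinions stay in $[-1,1]$.

Start with $y=x$, $x_j=2u_j(0)-1$, $x_{j'}=-1$, and $x_o=x_{o'}=x_k=1$. Then $o$ and $o'$ stay on, and $y_o\ge\lambda$. The terms $\pm\eta\mathbf e_o$ contribute at least $\eta\lambda(\mu+\nu)$ in absolute value to $\delta$. They therefore keep each $j'$ off and each $k$ on.

We claim that, for $t\ge1$,
$$\pi_jx=u_j,\qquad\pi_jy=\lambda u_j,\qquad\chi_kx=0,\qquad\chi_ky=\xi_k.\tag{6}$$
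If (6) holds, then $\delta_j=\varepsilon(Du+E\xi)_j$, so $x_j$ is updated correctly. The identities $\pi_jS=0$ and $\chi_kS=\psi_k$ then give (6) at the next step. At $t=0$, (6) holds except that $\pi_jy=u_j$. This difference does not affect the first update of (6), because $\xi(0)=0$ and $Hu(0)=0$.

*Step 3: positive weights.* We remove the signs by the standard dual-rail device, also used in [5]. Add a mirror agent $\bar\imath$ for each $i\in\mathcal U$, and two further agents $g,h$.

To a signed row $\varphi$ of norm at most $2\eta$, associate a stochastic row as follows. Put weight $\max\{\varphi_i,0\}$ on $i$ and $\max\{-\varphi_i,0\}$ on $\bar\imath$. Put weight $(1-3\eta)/2$ on each of $g$ and $h$. Spread the remaining mass uniformly over $\mathcal U$ and its mirror. All entries are positive.

The agents $i,\bar\imath,g,h$ receive the stochastic rows associated with
$$S_i,\qquad-S_i,\qquad\tfrac\eta3\pi_\top,\qquad\tfrac\eta3(2\pi_{\rm halt}-\pi_\top),$$
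respectively. Start from the state of Step 2, with $z_{\bar\imath}=-z_i$ and $z_g=-z_h=(1,1)$.

Whenever $z_{\bar\imath}=-z_i$ for all $i$ and $z_g=-z_h$, each stochastic row acts on $x$ and $y$ as its signed row does. These relations are preserved as long as $u_{\rm halt}=0$. So the trajectory fails if $\mathcal M$ does not halt.

Otherwise, one step after $u_{\rm halt}$ first equals $1$, both $g$ and $h$ are on with opinions at least $\lambda$. Every entry of $Wx$ and $Wy$ is then at least $(1-3\eta)\lambda-3\eta>0$. All agents turn on with opinions at least $\lambda$, and this persists.

*Step 4: unweighted edges and the initial state.* Let $d$ be a common denominator of the weights. Replace each agent $i$ by copies $(i,l)$, $l\in\mathbb Z_d$. For each $j$, let $(i,l)$ listen to $(j,l+1),\dots,(j,l+dW_{ij})$. Since $1\le dW_{ij}<d$, this graph is simple, loopless, and strongly connected, and each agent listens to exactly $d$ others. Copies that start in the state of their original follow its trajectory.

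Every agent in the initial state is at $(1,1)$ or $(-1,-1)$. Let $\mathcal C$ consist of those at $(1,1)$. Since $\mu>\nu$, one synchronous step from $-\mathbf 1$ with target set $\mathcal C$ produces exactly this state. The resulting trajectory succeeds if and only if $\mathcal M$ halts. ∎
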